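\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[nosort]{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bydef}{\overset{\text{def}}{=}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mA}{\bs{A}} \newcommand{\mB}{\bs{B}}
\newcommand{\mG}{\bs{G}} \newcommand{\mH}{\bs{H}}
\newcommand{\mI}{\bs{I}} \newcommand{\mK}{\bs{K}}
\newcommand{\mM}{\bs{M}} \newcommand{\mT}{\bs{T}}
\newcommand{\mV}{\bs{V}} \newcommand{\mW}{\bs{W}}
\newcommand{\mPi}{\bs{\Pi}}
\newcommand{\va}{\bs{a}} \newcommand{\ve}{\bs{e}}
\newcommand{\vg}{\bs{g}} \newcommand{\vr}{\bs{r}}
\newcommand{\vu}{\bs{u}} \newcommand{\vw}{\bs{w}}
\newcommand{\vx}{\bs{x}} \newcommand{\vy}{\bs{y}}
\newcommand{\vz}{\bs{z}} \newcommand{\vzero}{\bs{0}}
\newcommand{\veta}{\bs{\eta}}
\newcommand{\tA}{\widetilde{\mA}}
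\newcommand{\tva}{\widetilde{\va}}
\newcommand{\teta}{\widetilde{\eta}}
\newcommand{\tveta}{\widetilde{\veta}}
\newcommand{\zb}{\overline{\vz}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}

\title{Kaczmarz Algorithm Without Replacement:\\
Computational Limits of an Exact MSE Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the exact mean squared error (MSE) analysis of the randomized Kaczmarz algorithm extends to sampling without replacement. For independently drawn rows, Wang, Agaskar and Lu obtained the limiting MSE on an inconsistent system from a lifted linear recursion of polynomial size. Here the algorithm runs in rounds of $b$ distinct rows out of $m$, so that $b=1$ is independent uniform sampling and $b=m$ is random reshuffling. Lifting still gives the limiting MSE, at a cost of $\min\{2^m,m^b\}$ times a polynomial. We first show that, under the exponential time hypothesis, the exponent $m$ is optimal up to a constant factor and the exponent $b$ up to a factor $O(\log b)$. Unless P${}={}$NP, reshuffling has no exact polynomial-time formula, even for well-conditioned matrices. We then settle how tight an efficiently computable upper bound can be in terms of the scaled condition number $\kappa$. A bound of the classical type is too high by at most $\kappa^2\operatorname{poly}(m)$, and guaranteeing $\kappa^{2-\theta}\operatorname{poly}(m)$ is NP-hard for every $\theta>0$. This result uses exponentially ill-conditioned matrices, and it persists after averaging over white noise if the row norms may differ widely. Finally, for well-conditioned consistent systems, the MSE after one reshuffled pass is NP-hard to approximate within $\exp(m^{1-\theta})$.
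\end{abstract}

\section{Introduction}

The Kaczmarz algorithm \cite{kaczmarz} estimates a signal $\vx\in\R^n$ from measurements
\begin{equation}
\vy=\mA\vx+\veta,
\end{equation}
where $\mA\in\R^{m\times n}$ has full column rank and nonzero rows $\va_i^T$, and $\veta$ is noise. Each step projects the current estimate onto the hyperplane of one equation. Rescaling an equation does not move its hyperplane, so we write $\tA$ and $\tveta$ for the matrix and the noise after every row has been scaled to unit norm. We also set $\kappa\bydef\sqrt m/\sigma_{\min}(\tA)$.

Suppose that the rows are drawn independently and uniformly. The analysis of Strohmer and Vershynin \cite{sv}, extended to noisy data by Needell \cite{needell} and by Zouzias and Freris \cite{zf}, bounds the mean squared error (MSE) of the $k$th iterate by
\begin{equation}\label{eq:zf}
(1-\kappa^{-2})^k\norm{\vx^{(0)}-\vx}^2+\kappa^2\norm{\tveta}^2/m .
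\end{equation}
Wang, Agaskar and Lu \cite{wal}, building on \cite{awl}, observed that such bounds can miss the true error by orders of magnitude, and they replaced them with exact formulas. By lifting the error to its Kronecker square, they computed the MSE at each iteration, its limit (the \emph{error floor}), and the averages of both over the noise. Their formula for the floor can be evaluated in polynomial time however large $\kappa$ is.

Implementations often draw the rows \emph{without} replacement, which is harder to analyze \cite{rr}. Han and Xie \cite{hx} proved linear convergence of the reshuffled algorithm on consistent systems. For reshuffled gradient methods, Ying \emph{et al.} \cite{ying} studied the steady state at small step sizes. De Sa \emph{et al.} \cite{desa} found exact asymptotic constants for two shuffling schemes on Gaussian data. Closest to our subject, Lok, Sonthalia and Rebrova \cite{lok} gave exact formulas for the mean iterate of reshuffled mini-batch gradient descent, and showed that its limit can differ from the least-squares solution. Their formulas contain an average over all permutations. This leaves open whether the floor of a given system has a tractable formula, or at least a tractable tight bound. We know of no earlier computational lower bound for this problem.

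In this paper, we show that it has neither unless P${}={}$NP. We let the algorithm run in rounds of $b$ distinct rows and denote its floor by $F_b$. Section~\ref{sec:analysis} contains the positive results. Lifting computes $F_b$ in time $\min\{2^m,m^b\}L^{O(1)}$, where $L$ is the bit length of the rational input, and an analogue of \eqref{eq:zf} overestimates $F_b$ by a factor of at most $4b^2(\kappa^2+mn)$.

Section~\ref{sec:hard} proves that little more is possible. For $b=m$ and any $\theta>0$, it is NP-hard to compute an upper bound that is within $\kappa^{2-\theta}\operatorname{poly}(m)$ of the floor, even if $m=n+1$. The exponential time hypothesis (ETH) excludes time $2^{o(m)}L^{O(1)}$ for this task, and time $L^{o(b/\log b)}$ when $b$ is part of the input. These instances are exponentially ill-conditioned. For \emph{exact} computation, the same lower bounds hold when $\tA$ has condition number at most $3$.

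Section~\ref{sec:noise} extends the lower bounds to the noise-averaged floor, where the inapproximability needs rows of unequal norms. Section~\ref{sec:pass} treats the MSE after a single pass, which is hard to approximate even for well-conditioned systems.

\section{Performance Analysis Without Replacement}
\label{sec:analysis}

\subsection{Overview and Notation}

When row $i$ is used at step $k$, the error $\vz^{(k)}=\vx^{(k)}-\vx$ satisfies
\begin{equation}\label{eq:step}
\vz^{(k)}=(\mI-\tva_i\tva_i^T)\vz^{(k-1)}+\teta_i\tva_i .
\end{equation}
Fix $1\le b\le m$. The steps are grouped into independent \emph{rounds}, each using a uniformly random ordered list of $b$ distinct rows. Thus $b=1$ is the algorithm of \cite{wal} with uniform probabilities, and $b=m$ is random reshuffling. The floor is
\[
F_b=F_b(\mA,\veta)\bydef\lim_{j\to\infty}\E\norm{\vz^{(jb)}}^2 ,
\]
where $\veta$ is fixed and $\mathbb{E}$ averages over the lists. We will see that the limit exists and does not depend on $\vz^{(0)}$. Table~\ref{tb:var} collects the notation.

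\begin{table}
\renewcommand{\arraystretch}{1.6}
\centering
\begin{tabular}{l|l||l|l}
Symbol & Meaning & Symbol & Meaning\\ \hline
$\tva_i$ & $\va_i/\norm{\va_i}$ & $\teta_i$ & $\eta_i/\norm{\va_i}$\\
$\mG$ & $\tA\tA^T$ & $\mK$ & $\mT^{-1}$, padded with zeros\\
$\mW$ & $\E\mK$ & $\mV$ & $\tA^T\mK$\\
$\mPi$ & $\mI-\mV\tA$ & $\vr$ & $\tveta-\tA\zb$
\end{tabular}
\caption{Notation for one round.}
\label{tb:var}
\end{table}

A round is a Gauss--Seidel sweep on the Gram matrix $\mG=\tA\tA^T$ \cite{be}. Let $S$ be the set of rows in the round. Let $\mT$ be the $S\times S$ matrix with unit diagonal whose off-diagonal entry $T_{ij}$ equals $G_{ij}$ if $j$ precedes $i$, and $0$ otherwise. Let $\mK$ be $\mT^{-1}$ padded with zeros to size $m\times m$. If the round starts at $\vz$ and row $i$ adds $c_i\tva_i$ to the error, then \eqref{eq:step} says that $\mT\bs{c}=(\tveta-\tA\vz)_S$. The round therefore acts as
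\begin{equation}\label{eq:round}
\vz\mapsto\mPi\vz+\mV\tveta,\qquad \mV=\tA^T\mK,\quad \mPi=\mI-\mV\tA .
\end{equation}

Since $\mT+\mT^T$ is the $S\times S$ block of $\mI+\mG$,
\begin{equation}\label{eq:KK}
\mK+\mK^T=\mK^T(\mI+\mG)\mK=\mK(\mI+\mG)\mK^T .
\end{equation}
Hence $\norm{\mK\vw}^2\le2\vw^T\mK\vw\le2\norm{\vw_S}\norm{\mK\vw}$ for every $\vw$. Also $\norm{\mT}\le b$, because its entries lie in $[-1,1]$. It follows that
\begin{equation}\label{eq:Kbound}
\norm{\vw_S}/b\le\norm{\mK\vw}\le2\norm{\vw_S}.
\end{equation}

Let $\mW\bydef\E\mK$. For $b=m$, this matrix also appears in the study of randomly permuted coordinate descent \cite{sly}. Reversing the list transposes $\mK$, so $\mW$ is symmetric. The inequalities above place $\vw^T\mK\vw$ between $\norm{\vw_S}^2/(2b^2)$ and $2\norm{\vw_S}^2$. As $\E\norm{\vw_S}^2=(b/m)\norm{\vw}^2$, we get
\begin{equation}\label{eq:Wbound}
\frac{1}{2bm}\mI\preceq\mW\preceq\frac{2b}{m}\mI .
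\end{equation}

Throughout, a \emph{path} is a sequence of distinct indices or vertices. Averaging the finite series $\mT^{-1}=\sum_d(\mI-\mT)^d$ expresses $\mW$ as a sum over paths:
\begin{equation}\label{eq:paths}
W_{ij}=\sum_{d\ge0}\omega_d\sum_{\substack{\text{paths }v_0,\dots,v_d\\ v_0=j,\ v_d=i}}\ \prod_{l=1}^d(-G_{v_{l-1}v_l}).
\end{equation}
Here $\omega_d$ is the probability that $d+1$ given rows all occur in the round, in a given order. It is zero for $d\ge b$, and
\begin{equation}\label{eq:omega}
\omega_d=\binom{b}{d+1}\frac{(m-d-1)!}{m!}\ge m^{-m}\quad\text{for }d<b .
\end{equation}
None of \eqref{eq:KK}--\eqref{eq:omega} uses the rank of $\mA$.

\subsection{The Limiting MSE}

Let $\zb$ be the unique minimizer of
\begin{equation}\label{eq:J}
J(\vz)\bydef(\tveta-\tA\vz)^T\mW(\tveta-\tA\vz),
\end{equation}
and let $\vr=\tveta-\tA\zb$, so that $\tA^T\mW\vr=\vzero$. The vector $\tA\zb$ is the $\mW$-orthogonal projection of $\tveta$ onto the range of $\tA$. By \eqref{eq:Wbound}, $\mW$ has condition number at most $4b^2$, and so
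\begin{equation}\label{eq:res}
\norm{\tA\zb}\le2b\norm{\tveta},\qquad
\norm{\vr}\le2b\min_{\vz}\norm{\tveta-\tA\vz}.
\end{equation}
The point $\zb$ is the counterpart of the limiting mean in \cite{lok}. We also need a bound on the fluctuations around it that is free of $\kappa$.

\begin{proposition}\label{prop:limit}
For every $\vz^{(0)}$ we have $\E\vz^{(jb)}\to\zb$. The floor exists, is independent of $\vz^{(0)}$, and satisfies
\[
F_b-\norm{\zb}^2=\lim_{j\to\infty}\E\norm{\vz^{(jb)}-\zb}^2\le n\norm{\vr}^2 .
\]
\end{proposition}

\begin{IEEEproof}
From \eqref{eq:KK} we obtain
\[
\mI-\mPi^T\mPi=\tA^T\mK^T\mK\tA,\qquad \mI-\mPi\mPi^T=\mV\mV^T .
\]
The first identity and \eqref{eq:Kbound} give
\begin{equation}\label{eq:contract}
\E\norm{\mPi\vw}^2\le\lambda\norm{\vw}^2,\qquad\lambda\bydef1-1/(b\kappa^2).
\end{equation}
Let $\mPi_l$ and $\mV_l$ belong to round $l$, and put $\vw_j=\vz^{(jb)}-\zb$. By \eqref{eq:round}, $\vw_j=\mPi_j\vw_{j-1}+\mV_j\vr$, and therefore
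\begin{equation}\label{eq:unroll}
\vw_j=\mPi_j\cdots\mPi_1\vw_0+\sum_{l=1}^j\mPi_j\cdots\mPi_{l+1}\mV_l\vr .
\end{equation}
The first term tends to zero in mean square. The vector $\mV_l\vr$ has mean $\tA^T\mW\vr=\vzero$ and is independent of later rounds. So the summands have mean zero and are uncorrelated. After relabeling the rounds, the second moment of their sum is
\[
\sum_{l=1}^j\E\norm{\mM_{l-1}\mV_l\vr}^2,\qquad \mM_l\bydef\mPi_1\cdots\mPi_l,\quad\mM_0\bydef\mI .
\]
The second identity gives
\begin{equation}\label{eq:tele}
\norm{\mM_{l-1}\mV_l}_F^2=\norm{\mM_{l-1}}_F^2-\norm{\mM_l}_F^2 .
\end{equation}
By telescoping, the series converges to at most $n\norm{\vr}^2$.
\end{IEEEproof}

\subsection{Lifting a Whole Round}

The lifting of \cite{wal} applies to a round, provided that we can average over its order. Dynamic programming over subsets, as in \cite{hk}, does this.

\begin{proposition}\label{prop:lift}
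For rational data of bit length $L$, the floor $F_b$ can be computed exactly in time $\min\{2^m,m^b\}L^{O(1)}$.
\end{proposition}

\begin{IEEEproof}
Step \eqref{eq:step} multiplies $\widehat{\vz}=(\vz,1)$ by the rational matrix
\[
\mB_i=\begin{pmatrix}\mI-\tva_i\tva_i^T&\teta_i\tva_i\\ \vzero^T&1\end{pmatrix}.
\]
Put $\mH_\emptyset=\mI$ and $\mH_S=|S|^{-1}\sum_{i\in S}(\mB_i\otimes\mB_i)\mH_{S\setminus\{i\}}$. We need at most $\min\{2^m,m^b+1\}$ of these matrices. Their entries have polynomial bit length, since each $\mB_i\otimes\mB_i$ occurs at most once in any product. The average $\mH$ of $\mH_S$ over $|S|=b$ advances $\E(\widehat{\vz}\otimes\widehat{\vz})$ by one round.

The last coordinate of this vector is $1$. The others obey an affine recursion whose matrix is block triangular, with diagonal blocks $\E(\mPi\otimes\mPi)$, $\E\mPi$ and $\E\mPi$. By \eqref{eq:contract}, the powers of these blocks tend to zero. The limit thus solves a nonsingular linear system of order $(n+1)^2-1$, and $F_b$ is a sum of $n$ of its coordinates.
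\end{IEEEproof}

\subsection{Simple Bounds on the MSE}

The two terms in \eqref{eq:step} are orthogonal, and the last row of a round is uniformly distributed. Hence $F_b\ge\norm{\tveta}^2/m$. Together with Proposition~\ref{prop:limit} and \eqref{eq:res}, this yields
\begin{equation}\label{eq:simple}
\frac{\norm{\tveta}^2}{m}\le F_b\le4b^2(\kappa^2+mn)\frac{\norm{\tveta}^2}{m}.
\end{equation}
The upper bound is an analogue of \eqref{eq:zf}. It is too high by a factor of at most $4b^2(\kappa^2+mn)$.

\begin{remark}\label{rem:mc}
When $\kappa$ is moderate, simulation does much better. Start from $\vz^{(0)}=\vzero$. The first term of \eqref{eq:unroll} has second moment at most $\lambda^jF_b$. By \eqref{eq:tele}, the tail of the series beyond round $j$ is at most $\lambda^jn\norm{\vr}^2\le4b^2mn\lambda^jF_b$. So the MSE is within $10\%$ of $F_b$ after $j=O(b\kappa^2\log 2m)$ rounds. Moreover, $\norm{\vz^{(jb)}}^2\le j\norm{\tveta}^2\le jmF_b$ in every run. By Chebyshev's inequality, averaging $O(jm)$ runs estimates $F_b$ within a factor of $2$ with probability at least $0.9$. Instances that are hard to approximate should therefore be sought among ill-conditioned matrices.
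\end{remark}

\section{Hardness of the Limiting MSE}
\label{sec:hard}

Counting paths is a classical hard problem \cite{valiant-enum,fg}, so \eqref{eq:paths} suggests that $\mW$ is hard to compute exactly. This alone says little about approximating the floor, since the entries of $\mW$ are easy to estimate by sampling. We will let two pairs of nearly parallel equations pull one unknown in opposite directions. They are exactly tied if a given constraint problem has no solution. Otherwise one pair has slightly more weight, and a small singular value turns this into a large error. To obtain an exact tie, we make all unwanted paths cancel. Cancellation by signed gadgets goes back to Valiant's work on the permanent \cite{valiant-perm}.

\subsection{From Constraints to Signed Paths}

A binary constraint satisfaction problem (CSP) has variables with values in $\{1,\dots,q\}$ and $\ell$ constraints. Each constraint lists the allowed pairs of values of two distinct variables. We may assume that $q\ge3$. After deleting unused variables and listing each constraint twice, we may also assume that every variable occurs at least twice.

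Number the occurrences of each variable $X$ cyclically. Create vertices $p_0,\dots,p_\ell$, and a vertex $(X,i,\mu)$ for each variable $X$, occurrence $i$ and value $\mu$. We call all these vertices \emph{ports}. Suppose that constraint $j$ is occurrence $i$ of $X$ and occurrence $i'$ of $X'$. For each pair $(\mu,\mu')$ that it allows, form the \emph{block} of six ports
\begin{align*}
f=\{\,&p_{j-1},\ (X,i,\mu),\ (X,i+1,\mu),\\
&p_j,\ (X',i',\mu'),\ (X',i'+1,\mu')\,\}.
\end{align*}

Call a set of blocks \emph{balanced} if it covers $p_0$ and $p_\ell$ exactly once, and every other port zero or two times. Looking at $p_0,p_1,\dots$ in turn shows that a balanced set has exactly one block for each constraint. The ports $(X,i+1,\mu)$ then force occurrences $i$ and $i+1$ of $X$ to receive the same value. Conversely, the blocks selected by a satisfying assignment are balanced. So a balanced set exists if and only if the CSP is satisfiable.

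We now define a signed bipartite graph $\Gamma$. For each block $f$, add $32$ vertices $(f,h)$, one for each $h\in\{\pm1\}^f$ with $\prod_{v\in f}h_v=1$. Join $(f,h)$ to each port $v\in f$ by an edge of sign $h_v$. The sign of a path is the product of the signs of its edges. Let $N_d$ be the sum of the signs of all paths in $\Gamma$ from $p_0$ to $p_\ell$ with $d$ edges.

\begin{proposition}\label{prop:paths}
We have $N_d=0$ for all $d\ne6\ell$. Furthermore, $N_{6\ell}\ge1$ if the CSP is satisfiable, and $N_{6\ell}=0$ otherwise.
\end{proposition}

\begin{IEEEproof}
A path has the form $v_0,(f_1,h^1),v_1,(f_2,h^2),\dots$, with distinct ports $v_i$, and its sign is $\prod_ih^i_{v_{i-1}}h^i_{v_i}$. Fix its \emph{skeleton} $v_0,f_1,v_1,f_2,\dots$ and sum over the $h^i$. The only restriction is that steps through the same block use different sign vectors. The sum is therefore a product with one factor for each block that is used.

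Consider a used block $f$. The pairs $\{v_{i-1},v_i\}$ with $f_i=f$ form a graph on the six ports of $f$. Its edges are a nonempty subset of those of a path. So all degrees are at most $2$, and some port $v$ has degree $1$.

Suppose that some $v'\in f$ has degree $0$ or $2$. Negate the coordinates $v$ and $v'$ of every $h^i$ with $f_i=f$. This is a bijection on the admissible choices, and it reverses the sign. The factor of $f$ is then zero.

Otherwise there are exactly three pairs, and they partition $f$. Let $\chi_1(h),\chi_2(h),\chi_3(h)$ be the products of $h$ over these pairs. Each $\chi_i$ sums to zero over the $32$ sign vectors, and $\chi_1\chi_2\chi_3=1$. Apply inclusion--exclusion to the condition that $h,h',h''$ be distinct. Every term in which one of them is summed separately vanishes, which leaves
\[
\sum_{\text{distinct}}\chi_1(h)\chi_2(h')\chi_3(h'')
=2\sum_h(\chi_1\chi_2\chi_3)(h)=64 .
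\]

Thus a skeleton contributes a positive integer if each of its blocks is partitioned into three pairs, and zero otherwise. In the first case, the number of used blocks containing a port equals its degree in the path $v_0,v_1,\dots$ (zero if it is off the path). The used blocks are then balanced. There are $\ell$ of them, so the skeleton has $3\ell$ steps and its paths have $6\ell$ edges.

It remains to find such a skeleton when a balanced set exists. Form a multigraph on the blocks of this set and one extra vertex $*$. Each doubly covered port is an edge between its two blocks, while $p_0$ and $p_\ell$ join their blocks to $*$. The edges $p_0,\dots,p_\ell$ make the multigraph connected, and all degrees are $6$ or $2$. An Euler circuit that leaves $*$ along $p_0$ returns along $p_\ell$. Its sequence of edges and blocks is the required skeleton.
\end{IEEEproof}

\subsection{From Signed Paths to a Linear System}

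Enlarge $\Gamma$ by a vertex $s$ joined to $p_0$ and $p_\ell$. Also add three vertices $t,p_0',p_\ell'$, with $t$ joined to the other two. The four new edges have sign $+1$. All degrees are at most $64q^2$.

Give each vertex $v$ a unit vector $\vu_v$ with $144q^2$ nonzero entries $\pm1/(12q)$. Each edge has one coordinate, shared by its two endpoints, and all other coordinates are private to one vertex. We choose the signs of the entries so that, for $v\ne w$,
\[
\vu_v^T\vu_w=\begin{cases}\gamma\cdot\operatorname{sign}(vw)&\text{if $vw$ is an edge,}\\0&\text{otherwise,}\end{cases}
\]
where $\gamma=1/(144q^2)$. By Gershgorin's theorem, the Gram matrix of these vectors has its eigenvalues in $[\frac12,\frac32]$. Let $n_0$ be the number of coordinates. Using the Gram--Schmidt process, append a rational orthogonal basis of the orthogonal complement, scaled to have norms in $[1,2]$. We obtain a basis $\mathcal U$ of $\R^{n_0}$.

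Set $n=n_0+2$, $m=n+1$ and $\delta=m^{-3m}$, and let $\eps\in(0,1]$ be rational. The matrix $\mA_\eps$ has a row $(\vu,0,0)$ for each $\vu\in\mathcal U\setminus\{\vu_s,\vu_t\}$, and five \emph{special} rows
\begin{equation}\label{eq:rows}
\begin{gathered}
\va_{s^\pm}=(\vu_s,\pm\delta,\pm\eps),\qquad
\va_{t^\pm}=(\vu_t,\pm\delta,\mp\eps),\\
\va_o=(\vzero,1,0).
\end{gathered}
\end{equation}
The noise is the coordinate vector $\veta=\ve_o$. The construction takes polynomial time, and
\[
6\ell+3\le m=O(\ell q^4),\qquad\gamma\ge1/m .
\]

Let $\nu^2=1+\delta^2+\eps^2$. The mixed terms from \eqref{eq:rows} cancel, so that
\begin{equation}\label{eq:AA}
\tA_\eps^T\tA_\eps=\operatorname{diag}\big(\bs{C},\ 1+4\delta^2/\nu^2,\ 4\eps^2/\nu^2\big).
\end{equation}
Here $\bs{C}$ is the sum of $\vu\vu^T/\norm{\vu}^2$ over $\mathcal U$, with the terms of $s$ and $t$ weighted by $2/\nu^2$. If $\eps\le\delta$, then $\bs{C}\succeq\mI/2$, and hence
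\begin{equation}\label{eq:kappa}
\kappa^2=m\nu^2/(4\eps^2),\qquad 1/\eps\le\kappa\le m/\eps .
\end{equation}
The floor of this system reveals whether the CSP has a solution.

\begin{proposition}\label{prop:gap}
Let $0<\eps\le\delta$. If the CSP is satisfiable and $b\ge6\ell+3$, then $F_b(\mA_\eps,\ve_o)\ge\delta^4\kappa^2$. In all other cases, $F_b(\mA_\eps,\ve_o)\le2$.
\end{proposition}

\begin{IEEEproof}
\emph{Reduction to one coordinate.}
Negating the first $n_0$ coordinates permutes the hyperplanes $\{\vz:\tva_i^T\vz=\teta_i\}$. It exchanges $s^+$ with $s^-$ and $t^+$ with $t^-$, and it fixes the others. The law of the errors started at $\vzero$ is invariant under this reflection, so $\zb=(\vzero,\xi,\zeta)$ for some $\xi$ and $\zeta$. The residual at any point of this form is supported on the special rows, where it equals
\begin{equation}\label{eq:r}
\begin{gathered}
r_{s^\pm}=\mp(\delta\xi+\eps\zeta)/\nu,\qquad
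r_{t^\pm}=\mp(\delta\xi-\eps\zeta)/\nu,\\
r_o=1-\xi .
\end{gathered}
\end{equation}
The point $(\vzero,1,0)$ has a residual of norm at most $2\delta$. By \eqref{eq:res},
\begin{equation}\label{eq:rsmall}
|1-\xi|\le\norm{\vr}\le4m\delta .
\end{equation}
Since $(1+4m\delta)^2+16m^3\delta^2\le2$, Proposition~\ref{prop:limit} gives
\begin{equation}\label{eq:zeta}
\zeta^2\le F_b\le\zeta^2+2 .
\end{equation}

\emph{An exact tie.}
Suppose that the CSP is unsatisfiable or that $b<6\ell+3$. Let $Q$ consist of the five special rows and the rows $p_0,p_\ell,p_0',p_\ell'$. Consider a path of nonzero weight in \eqref{eq:paths} that joins two special rows and leaves $Q$. The only rows of $Q$ with a nonzero Gram entry outside $Q$ are $p_0$ and $p_\ell$. So the path contains one segment that crosses $\Gamma$ between $p_0$ and $p_\ell$, and its remaining $d'\ge2$ edges lie in $Q$.

Fix those remaining edges and sum over the segment. By Proposition~\ref{prop:paths}, the result is a multiple of
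\[
\sum_d\omega_{d+d'}(-\gamma)^dN_d=\omega_{6\ell+d'}\,\gamma^{6\ell}N_{6\ell}=0 .
\]
The entries of $\mW$ between special rows are thus sums over paths inside $Q$.

The Gram matrix of $Q$ is invariant under the simultaneous exchanges $s^\pm\leftrightarrow t^\pm$, $p_0\leftrightarrow p_0'$ and $p_\ell\leftrightarrow p_\ell'$. Hence the special $5\times5$ block of $\mW$ is invariant under $s^\pm\leftrightarrow t^\pm$. In \eqref{eq:r}, this exchange replaces $\zeta$ by $-\zeta$. It follows that $J(\vzero,\xi,\zeta)=J(\vzero,\xi,-\zeta)$. The minimizer of $J$ is unique, so $\zeta=0$ and $F_b\le2$.

\emph{A broken tie.}
Suppose now that the CSP is satisfiable and that $b\ge6\ell+3$. Use a superscript $0$ for the matrices obtained by putting $\delta=\eps=0$ in \eqref{eq:rows}. This moves each normalized row by at most $\sqrt{\delta^2+\eps^2}\le2\delta$, so $\norm{\mT-\mT^0}\le4m\delta$ for every list. By \eqref{eq:Kbound}, both inverses have norm at most $2$. Therefore
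\begin{equation}\label{eq:pert}
\norm{\mW-\mW^0}\le16m\delta .
\end{equation}

Let $\vg_s=\ve_{s^+}-\ve_{s^-}$ and $\vg_t=\ve_{t^+}-\ve_{t^-}$. At $\delta=\eps=0$ the rows $s^+$ and $s^-$ coincide. So $\mW^0$ commutes with their transposition, whose $(-1)$-eigenspace is spanned by $\vg_s$. The same holds for $t$, and thus
\[
\mW^0\vg_s=\alpha\vg_s,\qquad\mW^0\vg_t=\beta\vg_t ,
\]
where $\alpha=\omega_0-W^0_{s^+s^-}$ and $\beta=\omega_0-W^0_{t^+t^-}$. By \eqref{eq:Wbound}, both numbers lie in $(0,2]$.

For $\mG^0$, the paths of nonzero weight between $t^+$ and $t^-$ are the direct edge and the two paths through $p_0'$ or $p_\ell'$. Between $s^+$ and $s^-$ we have the three corresponding paths, and also those that cross $\Gamma$ in either direction. By \eqref{eq:omega} and Proposition~\ref{prop:paths},
\begin{equation}\label{eq:imbalance}
\beta-\alpha=2\,\omega_{6\ell+2}\,\gamma^{6\ell+2}N_{6\ell}\ge2m^{-2m}.
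\end{equation}

The last column of $\tA_\eps$ is $(\eps/\nu)(\vg_s-\vg_t)$, so the normal equations give $(\vg_s-\vg_t)^T\mW\vr=0$. By \eqref{eq:rsmall} and \eqref{eq:pert},
\[
|\alpha\vg_s^T\vr-\beta\vg_t^T\vr|\le2\cdot16m\delta\cdot4m\delta=128m^2\delta^2 .
\]
Substituting \eqref{eq:r} and using $\nu\le2$, we find
\[
|(\beta-\alpha)\delta\xi-(\alpha+\beta)\eps\zeta|\le128m^2\delta^2 .
\]
Now $\xi\ge1/2$ and $m^{-2m}=m^m\delta$, so \eqref{eq:imbalance} implies
\[
(\alpha+\beta)\eps\zeta\ge(m^m-128m^2)\delta^2\ge4m\delta^2 .
\]
Thus $\zeta\ge m\delta^2/\eps\ge\delta^2\kappa$ by \eqref{eq:kappa}, and \eqref{eq:zeta} completes the proof.
\end{IEEEproof}

\begin{remark}
The large floor is not caused by rare runs, since the limiting mean squared distance from $\zb$ is at most $16m^3\delta^2$. A satisfiable CSP also gives an unconditional example. Its system has one noisy equation and a floor of at most $2$ for all $b\le6\ell+2$, while the floor at $b=6\ell+3$ tends to infinity as $\eps\to0$.
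\end{remark}

\subsection{Limits of Computable Upper Bounds}

The ETH asserts that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$. We use two known results.
\begin{itemize}
\item Deciding whether a graph is 3-colorable is NP-complete \cite{gj}. Under the ETH, it cannot be done in time $2^{o(E)}$ for graphs with $E$ edges \cite{ipz}.
\item Under the ETH, binary CSPs with $\ell$ constraints and domain size $q$ cannot be decided in time $\psi(\ell)q^{o(\ell/\log\ell)}$ for any computable function $\psi$ \cite{marx,kmps}.
\end{itemize}

Fix constants $C\ge0$ and $0<\theta\le2$, and consider the task of computing a rational number $U$ with
\begin{equation}\label{eq:task}
F_b\le U\le m^C\kappa^{2-\theta}F_b .
\end{equation}
By \eqref{eq:simple}, this would be easy for $\theta=0$ and a suitable $C$. Our main result is that the exponent $2$ cannot be lowered.

\begin{proposition}\label{prop:main}
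The following hold for task \eqref{eq:task}, even when it is restricted to rational systems with $m=n+1$.
\begin{enumerate}
\item For $b=m$, it is NP-hard.
\item For $b=m$, under the ETH, it cannot be solved in time $2^{o(m)}L^{O(1)}$.
\item When $b$ is part of the input, under the ETH, it cannot be solved in time $\psi(b)L^{o(b/\log b)}$ for any computable $\psi$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Fix an integer $M\ge(13+C)/\theta$. Given a CSP, construct $\mA_\eps$ with $\eps=m^{-Mm}\le\delta$. Its bit length is polynomial in $m$. By \eqref{eq:kappa}, $\kappa^2$ is a known rational number, and
\begin{equation}\label{eq:margin}
\kappa^\theta\ge m^{(13+C)m}>3m^C\delta^{-4}.
\end{equation}
Let $b\ge6\ell+3$. If the CSP is satisfiable, Proposition~\ref{prop:gap} gives $U\ge\delta^4\kappa^2$. If it is not, then $U\le2m^C\kappa^{2-\theta}<\delta^4\kappa^2$. So $U$ decides the CSP.

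For the first two claims, take $b=m$ and encode 3-coloring with $q=3$ and $\ell=2E$. Then $m=O(E)$. For the third, take $b=6\ell+3$, and note that $L=(\ell q)^{O(1)}$.
\end{IEEEproof}

\subsection{Limits of Exact Formulas}

By Remark~\ref{rem:mc}, the floor of a well-conditioned system is easy to estimate. An exact formula, however, could be extrapolated to the ill-conditioned case.

\begin{proposition}\label{prop:exact}
The three claims of Proposition~\ref{prop:main} hold for computing $F_b$ exactly, even if $m=n+1$, all row norms lie in $[1,2]$, and $\sigma_{\max}(\tA)/\sigma_{\min}(\tA)\le3$. Here NP-hardness is under polynomial-time Turing reductions.
\end{proposition}

\begin{IEEEproof}
For $\eps\in[\frac12,1]$ we have $1\le\nu^2\le3$, and all eigenvalues of \eqref{eq:AA} lie in $[\frac13,3]$. So $\mA_\eps$ meets the restrictions.

In the proof of Proposition~\ref{prop:lift}, only four of the $\mB_i$ depend on $\eps$, and for these $\nu^2\mB_i$ is a polynomial of degree at most $2$. Each occurs at most once in a round, so $\nu^{16}\mH$ is a polynomial in $\eps$ of degree at most $16$. By Cramer's rule, $\Phi(\eps)\bydef F_b(\mA_\eps,\ve_o)$ is a ratio of polynomials of degree at most $16m^2$, whose denominator has no zero in $(0,1]$.

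Query $\Phi$ at $32m^2+1$ equally spaced points $\eps_i\in[\frac12,1]$. Find a nonzero pair of polynomials $P_1,P_2$ of degree at most $16m^2$ that solves the linear equations $P_1(\eps_i)=\Phi(\eps_i)P_2(\eps_i)$. Cross-multiplying and counting zeros shows that $P_1/P_2=\Phi$. Cancel common factors and evaluate at $\eps=\delta^3$. There $\delta^4\kappa^2\ge\delta^{-2}>2$, so Proposition~\ref{prop:gap} decides the CSP when $b\ge6\ell+3$. The reduction takes polynomial time, and all queries have the same $m$ and $b$. The three claims follow as before.
\end{IEEEproof}

\section{Averaging over the Noise}
\label{sec:noise}

As in \cite{wal}, now let the $\eta_i$ be i.i.d.\ with mean zero and, without loss of generality, variance one. The floor is a quadratic form in $\veta$, so its average is
\begin{equation}\label{eq:avg}
\Fb_b(\mA)=\sum_{i=1}^mF_b(\mA,\ve_i)=\sum_{i=1}^m\frac{F_b(\tA,\ve_i)}{\norm{\va_i}^2}.
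\end{equation}
Changing the row norms lets us isolate one term of this sum.

\begin{proposition}\label{prop:noise}
Proposition~\ref{prop:main}, in which the row norms are unrestricted, and Proposition~\ref{prop:exact}, in which they lie in $[1,2]$, both remain true with $\Fb_b$ in place of $F_b$.
\end{proposition}

\begin{IEEEproof}
For Proposition~\ref{prop:main}, multiply every row of $\mA_\eps$ except $\va_o$ by the least integer $\Lambda>0$ with $\Lambda^2\ge4m^2(\kappa^2+mn)$. This leaves $\tA$ and $\kappa$ unchanged and keeps the bit length polynomial. By \eqref{eq:simple}, the terms of \eqref{eq:avg} with $i\ne o$ sum to at most $1$. Proposition~\ref{prop:gap} then holds for $\Fb_b$ with $3$ in place of $2$, which \eqref{eq:margin} allows.

For Proposition~\ref{prop:exact}, doubling $\va_o$ lowers \eqref{eq:avg} by exactly $\frac34\Phi(\eps)$. Two queries therefore give each value of $\Phi$.
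\end{IEEEproof}

\begin{remark}
Unequal norms are needed for the approximation result. Suppose that all rows have norm one. The map $\veta\mapsto\zb$ is a left inverse of $\mA$, so its Frobenius norm is at least $\norm{\mA^\dagger}_F$. By \eqref{eq:res}, it is at most $2b\norm{\mA^\dagger}_F$. The fluctuations add at most $4b^2mn$ to $\Fb_b$, and $\norm{\mA^\dagger}_F^2\ge n^2/m$. Hence $\norm{\mA^\dagger}_F^2\le\Fb_b\le8m^4\norm{\mA^\dagger}_F^2$.
\end{remark}

\section{The MSE After One Pass}
\label{sec:pass}

For independent sampling, the formulas of \cite{wal,awl} also give the MSE after $m$ steps in polynomial time. For reshuffling, this quantity is hard to approximate even with no noise and an almost perfectly conditioned matrix. In contrast to Section~\ref{sec:hard}, the MSE in the following construction is very small and is governed by rare orders.

\begin{proposition}\label{prop:pass}
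Fix $0<\theta<1$ and let $b=m$. It is NP-hard to compute $U$ with
\[
\E\norm{\vz^{(m)}}^2\le U\le\exp(m^{1-\theta})\,\E\norm{\vz^{(m)}}^2 ,
\]
even if $\veta=\vzero$, $\vz^{(0)}$ is the all-ones vector, $\mA$ has entries in $\{0,\pm1\}$, and $\sigma_{\max}(\tA)/\sigma_{\min}(\tA)\le1+\theta$.
\end{proposition}

\begin{IEEEproof}
It is NP-complete to decide whether a cubic graph has a Hamiltonian path \cite[problem GT39]{gj}. Take such a graph on $n$ vertices, where we may assume that $n$ is large. Fix an integer $M\ge4/\theta$ and put $R=n^M$. Let $\mA$ have one row $\ve_u-\ve_v$ for each edge $uv$, and $R$ copies of the row $\ve_v$ for each vertex $v$. Then $m\le2n^{M+1}$. The eigenvalues of $\tA^T\tA$ lie in $[R,R+3]$, which gives the stated conditioning.

An edge row replaces two coordinates by their average, and a vertex row sets one coordinate to zero. Generate the order by giving the rows independent uniform times in $[0,1]$. A \emph{trajectory} starts at any vertex at time $0$. Whenever an edge at its current vertex is used, it either stays or crosses that edge, and its weight, initially $1$, is halved. It \emph{survives} if no vertex row is used while the trajectory is at that vertex.

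Expanding the product of the projections shows that $z^{(m)}_v$ is the total weight of the surviving trajectories that end at $v$. Each weight is at least $2^{-3n/2}$, and all coordinates stay in $[0,1]$. If $\mathcal E$ is the event that some trajectory survives, then
\[
8^{-n}\Pr(\mathcal E)\le\E\norm{\vz^{(m)}}^2\le n\Pr(\mathcal E).
\]
Given the edge times, there are at most $n2^{3n/2}$ trajectories. One that spends total time $\tau_v$ at each vertex $v$ survives with probability $\prod_v(1-\tau_v)^R$. Let $\phi(j)=(1-1/j)^j$, which increases with $j$.

Suppose that there is no Hamiltonian path. A trajectory crosses each edge at most once, so in a cubic graph no vertex appears twice in the interior of its route. Deleting a repeated first vertex, and then a repeated last vertex, leaves a path with the same vertex set. The trajectory therefore visits at most $n-1$ vertices. The AM--GM inequality gives $\prod_v(1-\tau_v)\le\phi(n-1)$, and so
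\begin{equation}\label{eq:no}
\E\norm{\vz^{(m)}}^2\le n^22^{3n/2}\phi(n-1)^R .
\end{equation}

Suppose that there is a Hamiltonian path. With probability $(4R)^{-(n-1)}$, the time of its $i$th edge is within $1/(8R)$ of $i/n$ for every $i$. The trajectory that follows the path then has $\tau_v\le1/n+1/(4R)$ for all $v$. Hence $1-\tau_v\ge(1-\frac1n)(1-\frac1{2R})$, and it survives with probability at least $2^{-n}\phi(n)^R$. This gives
\begin{equation}\label{eq:yes}
\E\norm{\vz^{(m)}}^2\ge(64R)^{-n}\phi(n)^R .
\end{equation}

The series $\ln\phi(j)=-1-\frac1{2j}-\frac1{3j^2}-\cdots$ shows that $\ln\phi(n)-\ln\phi(n-1)\ge1/(2n^2)$. The logarithm of the ratio of \eqref{eq:yes} to \eqref{eq:no} is thus at least $n^{M-2}/2-O(n\log n)$. For large $n$ this exceeds $m^{1-\theta}\le2n^{M-3}$. Comparing $U$ with the right-hand side of \eqref{eq:yes} decides the instance.
\end{IEEEproof}

\section{Conclusions}

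Lifting gives the error floor of the Kaczmarz algorithm in polynomial time for rounds of any fixed length $b$. Under the ETH, the degree of the polynomial must grow almost linearly with $b$, and random reshuffling needs time exponential in $m$, even for well-conditioned matrices. Unless P${}={}$NP, no polynomial-time upper bound on the floor of reshuffling improves the worst-case overestimate $\kappa^2\operatorname{poly}(m)$ by a power of $\kappa$. These are worst-case statements, and they leave room for simulation on well-conditioned systems and for exact asymptotics on random ensembles. We leave open whether the factor $\log b$ can be removed, and whether similar lower bounds hold when a single random permutation is reused in every pass.

\end{document}
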